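# The Leakage of Pure Differential Privacy under an Arbitrary Prior, up to Constants

Claude

*Autonomous unpublished manuscript*

***Abstract*—An ε-differentially private mechanism can reveal on the order of εn nats about a database of n records. For small ε it reveals much less, O(ε²n), if the records are independent. Which property of a prior distribution decides how much is revealed?**

**We answer this question for pure differential privacy and every prior on a finite metric space. The answer holds up to constant factors in ε and in the leakage, and up to an additive constant. First, we show that the largest possible mutual information is given by the best packing of the prior with error-correcting codes whose codewords are sets of databases. A greedy packing also determines the tails of the leakage, and hence the approximate max-information.**

**Second, we prove a converse to the covering argument of Barthe and Köpf. Once spheres are replaced by sets with small-set expansion, covering bounds are tight for every prior in the sense above. With sets on which Lipschitz functions concentrate, they are tight up to a further logarithmic factor. Finally, we construct priors on {0,1}ⁿ for which a logarithmic loss is unavoidable.**

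## I. Introduction

Differential privacy [12] limits the influence of each record on the output of a mechanism. Quantitative information flow asks how much the output reveals about the input as a whole. To use a privacy guarantee as a guarantee on information flow, one must know how much a differentially private mechanism can leak.

Barthe and Köpf [4] approached this problem through coding theory. They showed that if $m$ spheres of radius $R$ cover the input domain, then the min-entropy leakage is at most
$$\ln m+\epsilon R. \tag{1}$$
They also exhibited a channel on $\{0,1\}^n$ with min-entropy leakage $n\ln\frac{2e^\epsilon}{1+e^\epsilon}$, which Alvim et al. [1] proved to be the maximum.

Worst-case bounds of this kind can greatly overstate what an adversary typically learns. For independent records, the mutual information between input and output is $O(\epsilon^2n)$ [7], [11], [20]. For $\epsilon\le1$, no cover of $\{0,1\}^n$ by spheres gives less than order $\epsilon n$. Records are often dependent, however, and dependence changes what an adversary can infer [16]. What is needed is a description of the leakage that is accurate for each individual prior.

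In this paper we give such a description. Let $L_\epsilon(\mu)$ be the largest mutual information that an $\epsilon$-differentially private channel achieves under the prior $\mu$. Call a set $S$ a *$t$-code* if it splits into cells of probability at most $e^{-t}$ that are at distance at least $t/\epsilon$ from each other. Give it the value $t-2\ln(1/\mu(S))$, and let $P_\epsilon(\mu)$ be the largest expected value of a family of disjoint codes. For every prior on a finite metric space and every $0<\eta<1$, we prove
$$(1-\eta)L_{\eta\epsilon/4}(\mu)-2\ln(1/\eta)-11\ \le\ P_\epsilon(\mu)\ \le\ L_{8\epsilon}(\mu)+4 .$$
It is well known that a prior supported on a good code leaks heavily. The left inequality says that codes account for *all* leakage, including that of noisy channels such as randomized response, from which nothing appears to be decodable. The result also holds for the distribution of the leakage, beyond its expectation.

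A packing certifies that the leakage is large. To certify that it is small, we return to (1). We replace $\ln m$ by the entropy of a partition, and $\epsilon R$ by a measure of how far each part is from being an expander, or from being concentrated. We then show that a prior without valuable codes always has a good partition. Hence low entropy and concentration of measure explain every upper bound on $L_\epsilon(\mu)$, up to constants and a logarithm.

Our contributions are thus (i) a characterization of leakage by packings, (ii) a matching characterization by covers, and (iii) a proof that covers by concentrated sets must lose a logarithmic factor. All three concern pure differential privacy and information about the entire input. They compare leakage at privacy levels that differ by constant factors, and they make no claim of computational efficiency.

Section II fixes the model, and Section III introduces codes and covers. Sections IV and V contain the two characterizations, and Section VI the lower bound. Section VII discusses related work, and Section VIII concludes.

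## II. Preliminaries

Throughout, $(\mathcal X,d)$ is a finite metric space of diameter $\Delta$, and logarithms are natural.

### A. Differential Privacy

**Definition 1 (Differential Privacy).** *A channel $M$ from $\mathcal X$ to a finite set is* $\epsilon$-differentially private *if $M(y|x)\le e^{\epsilon d(x,x')}M(y|x')$ for all $x,x',y$.*

For the Hamming metric on databases of $n$ records, this is the usual definition, and $\Delta=n$. Other metrics give the variants considered in [9].

### B. Leakage under a Prior

Let $X$ have distribution $\mu$, let $Y$ be the output of $M$ on $X$, and let $Q$ be the distribution of $Y$. We discard outputs of probability zero and put
$$h_y(x)=\frac{M(y|x)}{Q(y)},\qquad \iota=\ln h_Y(X).$$
The *information density* $\iota$ is the logarithm of the factor by which the observation raises the probability of the true input. Its expectation is $I(X;Y)$. Note that
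$$\sum_x\mu(x)h_y(x)=1,\qquad \sum_yQ(y)h_y(x)=1, \tag{2}$$
and that $\ln h_y$ is $\epsilon$-Lipschitz if $M$ is $\epsilon$-differentially private.

**Definition 2 (Leakage).** *$L_\epsilon(\mu)$ is the supremum of $I(X;Y)$ over all $\epsilon$-differentially private channels.*

Sets of inputs will always be subsets of the support of the prior under discussion. For a nonempty set $A$, we write $\mu_A$ for $\mu$ conditioned on $A$, and $\ell_\mu(A)=\ln(1/\mu(A))$. We use two elementary bounds.

**Lemma 1.**

1) *Every channel satisfies $I(X;Y)\le\max_y\ln\mathbb E_\mu h_y^2$. Consequently,*
$$L_\lambda(\mu)\le\sup_f\left(\ln\mathbb E_\mu e^{2\lambda f}-2\ln\mathbb E_\mu e^{\lambda f}\right),$$
*where $f$ ranges over the 1-Lipschitz functions.*

2) *For every partition of the support into sets $A$,*
$$L_\lambda(\mu)\le\sum_A\mu(A)\big(\ell_\mu(A)+L_\lambda(\mu_A)\big).$$

*Proof:* We have $I(X;Y)=\sum_yQ(y)\,\mathbb E_\mu[h_y\ln h_y]$. Jensen's inequality for the distribution $h_y\mu$ gives $\mathbb E_\mu[h_y\ln h_y]\le\ln\mathbb E_\mu h_y^2$. Taking $f=\lambda^{-1}\ln h_y$ completes Assertion 1). For Assertion 2), let $U$ be the part containing $X$ and use $I(X;Y)\le H(U)+I(X;Y|U)$. ∎

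## III. Codes and Covers

We next define the quantities that characterize $L_\epsilon(\mu)$. They refer only to distances and probabilities, and not to channels.

### A. Packings by Codes

**Definition 3 (Code).** *Let $t\ge0$. A nonempty set $S$ is a* $t$-code *for $\mu$ at scale $\epsilon$ if it can be partitioned into cells such that each cell $C$ has $\mu(C)\le e^{-t}$, and points in different cells are at distance at least $t/\epsilon$. The* value *of $S$ is*
$$v(S)=t-2\ell_\mu(S),$$
*where $t$ is the largest number for which $S$ is a $t$-code.*

Every nonempty set is a $0$-code, and the largest $t$ exists by finiteness.

The value has a simple reading. Announcing that $X\in S$ costs $\ell_\mu(S)$ nats. After this announcement, the cell containing $X$ has min-entropy at least $t-\ell_\mu(S)$, and it can be decoded from any input at distance less than $t/(2\epsilon)$ from $X$. The value is this decodable information minus the cost of the announcement.

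**Definition 4 (Packing).** *A* packing *is a family of disjoint nonempty sets. Its* profile *is the function $\sigma$ that equals $\max\{v(S),0\}$ on each member $S$, and $0$ elsewhere. We let $P_\epsilon(\mu)$ be the maximum of $\mathbb E\sigma(X)$ over all packings.*

A *greedy packing* is obtained by choosing a set of maximal value, removing it, and repeating until the support is exhausted. All values are computed with respect to $\mu$, and ties are broken arbitrarily.

**Lemma 2.** *If $\sigma$ is the profile of a greedy packing, then every nonempty $S\subseteq\{\sigma\le s\}$ has $v(S)\le s$.*

*Proof:* Let $S'$ be the first chosen set that meets $S$. The set $S$ was still available when $S'$ was chosen, so $v(S)\le v(S')\le s$. ∎

### B. Covers by Expanding and Concentrated Sets

We consider two substitutes for the term $\epsilon R$ in (1).

**Definition 5 (Expansion and Concentration).** *For a prior $\rho$, let $\chi_\epsilon(\rho)$ be the least $t\ge0$ such that every nonempty set $D$ satisfies*
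$$\rho\{x: d(x,D)\le\ell_\rho(D)/\epsilon\}\ge e^{-t}.$$
*Let*
$$\Lambda_\epsilon(\rho)=\sup_f\ \ln\mathbb E_\rho\, e^{\epsilon(f-\mathbb E_\rho f)},$$
*where $f$ ranges over the 1-Lipschitz functions.*

The quantity $\chi_\epsilon$ is small if small sets expand quickly. The quantity $\Lambda_\epsilon$ is the logarithm of the Laplace functional from the theory of measure concentration [18]. It is at most $2\epsilon R$ if $\rho$ is supported in a sphere of radius $R$, and it is always at most $\epsilon\Delta$. If $\rho$ consists of $m$ independent blocks of $b$ records each, then the bounded differences inequality [19] gives
$$\Lambda_\epsilon(\rho)\le\epsilon^2mb^2/8. \tag{3}$$

**Lemma 3.** *Let $\chi=\chi_\epsilon(\rho)$. For a 1-Lipschitz function $f$, let $a(f)$ be the largest real $a$ with $\rho\{f\ge a\}\ge e^{-\chi}$. Then*

1) $\mathbb E_\rho\, e^{\epsilon(f-a(f))/2}\le2$,
2) $L_{\epsilon/4}(\rho)\le2\chi+1$, *and*
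3) $L_{\epsilon/2}(\rho)\le\Lambda_\epsilon(\rho)$.

*Proof:* Let $u>0$, and suppose that $D=\{f\ge a(f)+u\}$ is nonempty. By the definition of $\chi$, the set $\{f\ge a(f)+u-\ell_\rho(D)/\epsilon\}$ has probability at least $e^{-\chi}$. The maximality of $a(f)$ then gives $\rho(D)\le e^{-\epsilon u}$. Hence the expectation in Assertion 1) is at most
$$1+\int_0^\infty\tfrac\epsilon2\, e^{\epsilon u/2}e^{-\epsilon u}\,du=2.$$
Since also $\mathbb E_\rho e^{\epsilon(f-a(f))/4}\ge e^{-\chi}$, Assertion 2) follows from Lemma 1.1. Assertion 3) follows from Lemma 1.1 and $\ln\mathbb E_\rho e^{\lambda f}\ge\lambda\mathbb E_\rho f$. ∎

**Definition 6 (Covering Bounds).** *With minima over all partitions of the support of $\mu$, let*
$$K^\chi_\epsilon(\mu)=\min\sum_A\mu(A)\big(\ell_\mu(A)+\chi_\epsilon(\mu_A)\big),$$
$$K^\Lambda_\epsilon(\mu)=\min\sum_A\mu(A)\big(\ell_\mu(A)+\Lambda_\epsilon(\mu_A)\big).$$

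Lemmas 1.2 and 3 give
$$L_{\epsilon/4}(\mu)\le2K^\chi_\epsilon(\mu)+1,\qquad L_{\epsilon/2}(\mu)\le K^\Lambda_\epsilon(\mu). \tag{4}$$
The second inequality contains both bounds from the introduction. A cover by spheres yields $L_\epsilon\le\ln m+4\epsilon R$. For independent records, the trivial partition yields $L_\epsilon\le\epsilon^2n/2$.

## IV. Characterizing Leakage by Codes

In this section we turn packings into channels and channels into codes. Together, the two constructions give our first theorem.

### A. From Codes to Channels

A single code is easy to decode privately. The difficulty with a packing is that different codes may be interleaved, so that no private channel can tell which code contains its input. We therefore let the cells of all codes compete in one instance of the exponential mechanism [21], with weights that favor informative outputs.

**Lemma 4.** *For every packing at scale $\epsilon$ with profile $\sigma$, there is an $8\epsilon$-differentially private channel with*
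$$\mathbb E\, e^{(\sigma(X)-\iota)/3}\le32^{1/3}.$$

*Proof:* Discard the sets whose value is not positive. Consider a remaining set $S$, and view it as a $t$-code with $v(S)=t-2\ell_\mu(S)$. Merge two of its cells whenever their union has probability at most $e^{-t}$. Afterwards at most one cell has probability $\le e^{-t}/2$, so there are at most $2e^t+1\le3e^t$ cells.

For each cell $C$ of $S$ and all $x\in\mathcal X$, define
$$g_C(x)=\max\{e^{-2\epsilon d(x,C)},e^{-t}\},\qquad \gamma_C=\mathbb E_\mu g_C,$$
$$\phi_C=g_C/\gamma_C,\qquad q_C=\mu(S)\gamma_C/4 .$$
For each $x$, at most one cell of $S$ has $d(x,C)<t/(2\epsilon)$, and all other cells have $g_C(x)=e^{-t}$. Therefore
$$\sum_{C\subseteq S}\gamma_C\le4. \tag{5}$$

The outputs of the channel are the cells of all the sets, together with a symbol $\bot$ for which $\phi_\bot=1$ and $q_\bot=1$. Then $\mathbb E_\mu\phi_y=1$ for all $y$, and $\sum_yq_y\le2$ by (5). Put
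$$M(y|x)=\frac{q_y\phi_y(x)^2}{Z(x)},\qquad Z(x)=\sum_yq_y\phi_y(x)^2 .$$
The logarithms of the numerator and the denominator are $4\epsilon$-Lipschitz, so $M$ is $8\epsilon$-differentially private.

We write $e^{\sigma(X)-\iota}=W_1W_2W_3$, where
$$W_1=\phi_Y(X)e^{-\iota},\qquad W_2=\frac{Z(X)}{\phi_Y(X)},\qquad W_3=\frac{e^{\sigma(X)}}{Z(X)} .$$
The first two factors satisfy
$$\mathbb EW_1=\sum_yQ(y)\,\mathbb E_\mu\phi_y=1,\qquad \mathbb EW_2=\sum_yq_y\,\mathbb E_\mu\phi_y\le2 .$$
Outside the packing we have $W_3\le1$, because $Z\ge1$. On a cell $C$ of $S$ we have $e^\sigma=e^t\mu(S)^2$ and $Z\ge q_C/\gamma_C^2$, so that $W_3\le4\gamma_Ce^t\mu(S)$. By $\mu(C)\le e^{-t}$ and (5), the set $S$ contributes at most $16\mu(S)$ to $\mathbb EW_3$. Thus $\mathbb EW_3\le16$, and Hölder's inequality gives the assertion. ∎

### B. From Channels to Codes

For the converse we use random coding. We sample outputs of the channel and keep the inputs that are explained well by exactly one of them. Differential privacy forces the resulting cells apart.

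**Lemma 5.** *Let $0<a<1$ and $t\ge0$. Suppose that an $a\epsilon$-differentially private channel and a set $B$ satisfy*
$$p=\Pr[\,t\le\iota<t+1,\ X\in B\,]>0 .$$
*Then $B$ contains a $t$-code $S$ at scale $\epsilon$ with $\mu(S)\ge p\,e^{-at}/(4e)$.*

*Proof:* Let $N=\lceil e^{(1-a)t}/2\rceil$, and draw $y_1,\dots,y_N$ independently from $Q$. Define the disjoint sets
$$C_i=\{x\in B:\ h_{y_i}(x)\ge e^t,\ \text{ and }h_{y_j}(x)<e^{(1-a)t}\text{ for all }j\ne i\}.$$
By (2) and Markov's inequality, $\mu(C_i)\le e^{-t}$. If $x\in C_i$ and $x'\in C_j$ with $i\neq j$, then $h_{y_i}(x)/h_{y_i}(x')>e^{at}$, and hence $d(x,x')>t/\epsilon$. The union $S$ of the $C_i$ is therefore a $t$-code whenever it is nonempty.

For fixed $x$, (2) gives $Q\{y:h_y(x)\ge e^{(1-a)t}\}\le e^{-(1-a)t}$. By the union bound, the condition on the indices $j\ne i$ holds with probability at least $1/2$, and it is independent of $y_i$. Consequently,
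$$\mathbb E\,\mu(S)\ \ge\ \frac N2\sum_{x\in B}\mu(x)\,Q\{y:h_y(x)\ge e^t\}\ \overset{(*)}{\ge}\ \frac N2\,e^{-t-1}p\ \ge\ \frac{p\,e^{-at}}{4e}.$$
Here $(*)$ holds because $p$ is the sum of $\mu(x)Q(y)h_y(x)$ over the pairs with $x\in B$ and $e^t\le h_y(x)<e^{t+1}$. Some choice of $y_1,\dots,y_N$ attains at least the expectation. ∎

### C. The Characterization

**Theorem 1 (Packing Characterization).** *Let $\mu$ be a prior on a finite metric space, let $\epsilon>0$ and $0<\eta<1$, and let $\sigma$ be the profile of a greedy packing at scale $\epsilon$.*

1) *There is an $8\epsilon$-differentially private channel $M^*$ such that, for all $u\ge0$,*
$$\Pr[\iota<\sigma(X)-u]\le4e^{-u/3}.$$

2) *Every $(\eta\epsilon/4)$-differentially private channel satisfies, for all $u\ge0$,*
$$\Pr[(1-\eta)\iota>\sigma(X)+u]\le(90/\eta)\,e^{-u/2}.$$

3) *We have*
$$(1-\eta)L_{\eta\epsilon/4}(\mu)-2\ln(1/\eta)-11\le\mathbb E\sigma(X)\le P_\epsilon(\mu)\le L_{8\epsilon}(\mu)+4 .$$

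*Proof:* Assertion 1) follows from Lemma 4 and Markov's inequality.

For Assertion 2), note that the event implies $\iota>0$. If moreover $\lfloor\iota\rfloor=t$, it implies $\sigma(X)\le s_t$, where $s_t=(1-\eta)t+1-u$. Let
$$p_t=\Pr[\,t\le\iota<t+1,\ \sigma(X)\le s_t\,].$$
By Lemma 2, every $t$-code within $\{\sigma\le s_t\}$ has probability at most $e^{(s_t-t)/2}$. Lemma 5 with $a=\eta/4$ therefore gives
$$p_t\le4e\cdot e^{\eta t/4}e^{(s_t-t)/2}=4e^{3/2}e^{-u/2}e^{-\eta t/4}.$$
We sum over the integers $t\ge0$, using $\sum_te^{-\eta t/4}\le1+4/\eta\le5/\eta$ and $20e^{3/2}<90$.

For Assertion 3), integrating the tail bound in Assertion 2) yields
$$\mathbb E[(1-\eta)\iota-\sigma(X)]\le2\ln(90/\eta)+2\le2\ln(1/\eta)+11 .$$
The middle inequality holds by definition. For the last one, apply Lemma 4 to an optimal packing. Jensen's inequality gives $P_\epsilon(\mu)-I(X;Y)\le\ln32<4$. ∎

The function $\sigma$ and the channel $M^*$ depend only on the prior and the scale. In particular, $M^*$ is nearly worst-case on most inputs at once. If we run $M^*$ and any $(\eta\epsilon/4)$-differentially private channel on the same input, then their information densities $\iota^*$ and $\iota$ satisfy
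$$\Pr[\iota^*<(1-\eta)\iota-2u]\le(94/\eta)\,e^{-u/3}.$$

We give two further consequences. The first concerns the *approximate max-information* [11], which governs the validity of hypothesis tests that are selected after seeing the output [23]. It is defined by
$$I_\infty^\beta(X;Y)=\ln\sup_O\frac{\Pr[(X,Y)\in O]-\beta}{(\mu\times Q)(O)},$$
where $O$ ranges over the events with $\Pr[(X,Y)\in O]>\beta$.

**Corollary 1.** *In the setting of Theorem 1, let $0<\beta<1/2$, and let $s$ be the least nonnegative number with $\Pr[\sigma(X)>s]\le\beta$. Every $(\eta\epsilon/4)$-differentially private channel satisfies*
$$(1-\eta)\,I^{2\beta}_\infty(X;Y)\le s+2\ln\frac{90}{\eta\beta},$$
*and the channel $M^*$ satisfies $I_\infty^{\beta/4}(X;Y)\ge s-3\ln(8/\beta)-1$.*

*Proof:* For all $O$ and $k$ we have $\Pr[(X,Y)\in O]\le\Pr[\iota>k]+e^k(\mu\times Q)(O)$. The first claim thus follows from Theorem 1.2.

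For the second claim, let $k=s-3\ln(8/\beta)$ and $O=\{\iota\ge k\}$. Since $\Pr[\sigma(X)\ge s]\ge\beta$, Theorem 1.1 gives $\Pr[O]\ge\beta/2$. Moreover, $(\mu\times Q)(O)\le e^{-k}\Pr[O]$. The ratio in the definition is therefore at least $e^k/2$. ∎

The second consequence identifies the priors that attain the worst-case order $\epsilon\Delta$. They must contain codes whose distance is linear in $\Delta$.

**Corollary 2.** *Suppose that $L_\epsilon(\mu)\ge\gamma\epsilon\Delta\ge52$. Then there are disjoint codes at scale $8\epsilon$, of total probability at least $\gamma/64$, each of which has value at least $\gamma\epsilon\Delta/8$ and cells at distance at least $\gamma\Delta/64$.*

*Proof:* Theorem 1.3 at scale $8\epsilon$ with $\eta=1/2$ gives $\mathbb E\sigma(X)\ge\gamma\epsilon\Delta/2-13\ge\gamma\epsilon\Delta/4$. A code of positive value has at least two cells, so $\sigma\le8\epsilon\Delta$. Hence $\Pr[\sigma(X)\ge\gamma\epsilon\Delta/8]\ge\gamma/64$. The bound on the distance follows from $t\ge v(S)$. ∎

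## V. Characterizing Leakage by Covers

We now reverse the inequalities (4). We first find one good part in a prior that has no valuable codes. We then exhaust an arbitrary prior by such parts.

For $s\ge1$, call a prior *$s$-free* if every nonempty set has value at most $s$ at scale $\epsilon$. Equivalently, every $t$-code has probability at most $e^{(s-t)/2}$. A $t$-code for $\rho_R$ is also a $t$-code for $\rho$. Hence:
$$\text{if all nonempty subsets of }R\text{ have value}\le s\text{ for }\rho,\text{ then }\rho_R\text{ is }(s+2\ell_\rho(R))\text{-free}. \tag{6}$$

### A. Finding an Expanding Set

**Lemma 6.** *If $\rho$ is $s$-free, there is a set $B$ with $\rho(B)\ge1/2$ and $\chi_{\epsilon/5}(\rho_B)\le13s$.*

*Proof:* Write $\ell=\ell_\rho$. Start with $B$ equal to the support, and for nonempty $D\subseteq B$ let
$$D^+=\{x\in B:d(x,D)<\ell(D)/\epsilon\}.$$
As long as some $D$ has $\ell(D)\ge13s$ and $\rho(D^+)<\rho(D)^{3/4}$, select one such $D$ and remove $D^+$ from $B$. This process terminates because $D\subseteq D^+$.

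Fix an integer $t$. The selected sets with $\lfloor\ell(D)\rfloor=t$, if there are any, are the cells of a $t$-code. Their total probability is therefore at most $e^{(s-t)/2}$. Each of them satisfies $\rho(D^+)\le e^{(t+1)/4}\rho(D)$. Only integers $t\ge13s-1\ge2s+10$ occur, so the removed probability is at most
$$\sum_{t\ge2s+10}e^{s/2+1/4-t/4}\le\frac{e^{-9/4}}{1-e^{-1/4}}<\frac12 .$$

Now let $D$ be a nonempty subset of the final set $B$. If $\ell(D)<13s$, then already $\rho_B(D)\ge e^{-13s}$. Otherwise, apply the operation $D\mapsto D^+$ until $\ell$ drops below $13s$. Each step multiplies $\ell$ by at most $3/4$. We thus reach a subset of $B$ of probability at least $e^{-13s}$ that lies within distance $4\ell(D)/\epsilon$ of $D$. Since $\ell_{\rho_B}(D)\ge\ell(D)-\ln2\ge\frac45\ell(D)$, this distance is at most $5\ell_{\rho_B}(D)/\epsilon$. ∎

### B. Finding a Concentrated Set

Lemma 6 controls only very small sets, so $B$ may still consist of several distant clusters. We isolate a single cluster by an extremal argument.

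**Lemma 7.** *If $\rho$ is $s$-free, there is a set $B$ with $\rho(B)\ge e^{-5s}$ and*
$$\Lambda_{\epsilon/10}(\rho_B)\le100\,s\ln(200s).$$

*Proof:* Let $r=4s/\epsilon$, $\theta=1-1/122$, and
$$w(z)=\min\{z^\theta,e^sz\}.$$
The function $w$ is concave, $w(0)=0$, and $w(z)=z^\theta$ for $z\ge e^{-122s}$.

Among all families of nonempty sets at pairwise distance at least $r$, choose one that maximizes $\sum_Aw(\rho(A))$. The sum is at least $w(1)=1$, so the union of the family has probability at least $e^{-s}$. If all members had probability at most $e^{-4s}$, the union would be a $4s$-code and would have probability at most $e^{-3s/2}$. Hence some member $A$ has $\rho(A)>e^{-4s}$. Put $\alpha=\rho_A$.

We claim that every $D\subseteq A$ with $\alpha(D)\ge e^{-118s}$ satisfies
$$\alpha\{x:d(x,D)<r\}\ge\alpha(D)^\theta. \tag{7}$$
To see this, let $D'=\{x\in A:d(x,D)\ge r\}$. Replacing $A$ by $D$ and, if it is nonempty, $D'$ gives another admissible family. Therefore
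$$w(\rho(A))\ \ge\ w(\rho(D))+w(\rho(D'))\ \ge\ \big(\alpha(D)^\theta+\alpha(D')\big)\,w(\rho(A)).$$
In the second inequality we used $\rho(D)\ge e^{-122s}$ for the first term, and concavity for the second. This proves (7).

Let $k=\lceil122\ln(200s)\rceil$. Applying (7) $k$ times gives, for every such $D$,
$$\alpha\{x:d(x,D)<kr\}\ge\exp(-118s\,\theta^k)\ge e^{-118/200}>\tfrac12 .$$
Any two subsets of $A$ of $\alpha$-probability at least $e^{-118s}$ are thus at distance less than $2kr$.

By (6), $\alpha$ is $9s$-free. Lemma 6 yields $B\subseteq A$ with $\alpha(B)\ge1/2$ and $\chi_{\epsilon/5}(\rho_B)\le117s$. In particular, $\rho(B)\ge e^{-5s}$.

Let $f$ be 1-Lipschitz, and define $a(\cdot)$ as in Lemma 3, for the prior $\rho_B$ and the parameter $\epsilon/5$. The sets $B\cap\{f\ge a(f)\}$ and $B\cap\{-f\ge a(-f)\}$ both have $\alpha$-probability at least $e^{-118s}$. Hence $a(f)+a(-f)\le2kr$. With $\lambda=\epsilon/10$, Lemma 3.1 and Jensen's inequality give
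$$\ln\mathbb E_{\rho_B}e^{\lambda f}\le\lambda a(f)+\ln2,\qquad-\lambda\mathbb E_{\rho_B}f\le\lambda a(-f)+\ln2 .$$
Adding these inequalities, we obtain
$$\Lambda_\lambda(\rho_B)\le2\lambda kr+2\ln2=\tfrac45ks+2\ln2\le100\,s\ln(200s).\qquad∎$$

### C. Tightness of the Covering Bounds

**Theorem 2 (Covering Characterization).** *Let $\mu$ be a prior on a finite metric space of diameter $\Delta$, and let $\epsilon>0$.*

1) *We have*
$$\tfrac12\big(L_{\epsilon/4}(\mu)-1\big)\le K^\chi_\epsilon(\mu)\le45L_{40\epsilon}(\mu)+255 .$$

2) *There are a partition of the support into sets $A$ and numbers $s_A\ge1$ such that*
$$\sum_A\mu(A)s_A\le3L_{80\epsilon}(\mu)+17,\qquad\mu(A)\ge e^{-6s_A},\qquad\Lambda_\epsilon(\mu_A)\le100\,s_A\ln(200s_A).$$

3) *For an absolute constant $c$,*
$$L_{\epsilon/2}(\mu)\le K_\epsilon^\Lambda(\mu)\le c\,\big(1+L_{80\epsilon}(\mu)\big)\ln(2+\epsilon\Delta).$$

*Proof:* The lower bounds are (4). For the remaining claims, we work at scale $\epsilon$ and rescale at the end.

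Let $\sigma$ be the profile of a greedy packing, and let $J=\max\{1,\lceil\sigma(X)\rceil\}$. Let $B_j$ be the set of inputs with $J=j$. Then $\mathbb EJ\le P_\epsilon(\mu)+1$. Comparing the distribution of $J$ with $(2^{-j})_{j\ge1}$ shows that $H(J)\le\mathbb EJ\cdot\ln2$.

We partition each nonempty $B_j$ as follows. Let $R$ be the part of $B_j$ that is not yet covered, and let $s=j+2\ell_\mu(R)$. By Lemma 2 and (6), $\mu_R$ is $s$-free. Choose $A\subseteq R$ by applying Lemma 6 (for Assertion 1) or Lemma 7 (for Assertion 2) to $\mu_R$. Put $s_A=s$ and $R_A=R$, remove $A$ from $R$, and repeat.

The intervals $(\mu(R_A)-\mu(A),\,\mu(R_A)]$ partition $(0,\mu(B_j)]$. Hence
$$\sum_{A\subseteq B_j}\mu(A)\,\ell_\mu(R_A)\le\int_0^{\mu(B_j)}\ln\frac1z\,dz=\mu(B_j)\big(1+\ell_\mu(B_j)\big).$$
Summing over $j$ and applying Theorem 1.3, we obtain
$$\sum_A\mu(A)s_A\le\mathbb EJ+2H(J)+2\le3P_\epsilon(\mu)+5\le3L_{8\epsilon}(\mu)+17 .$$

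If the parts come from Lemma 6, then $\ell_\mu(A)\le s_A/2+\ln2\le2s_A$ and $\chi_{\epsilon/5}(\mu_A)\le13s_A$. Replacing $\epsilon$ by $5\epsilon$ gives Assertion 1). If they come from Lemma 7, then $\ell_\mu(A)\le s_A/2+5s_A\le 6s_A$. Replacing $\epsilon$ by $10\epsilon$ gives Assertion 2).

For Assertion 3), take the partition from Assertion 2). If $s_A\ge\epsilon\Delta$, then $\Lambda_\epsilon(\mu_A)\le\epsilon\Delta\le s_A$. Otherwise, $\Lambda_\epsilon(\mu_A)\le100\,s_A\ln(200\epsilon\Delta)$. ∎

Theorem 2 turns a bound on leakage into a structural property of the prior. One consequence is that privately selected queries generalize after conditioning on a variable of small entropy.

**Corollary 3.** *Let $L=L_{80\epsilon}(\mu)$, and let $U$ be the part containing $X$ in the partition of Theorem 2.2. Then $H(U)\le18L+102$. Moreover, every $(\epsilon/2)$-differentially private channel and all 1-Lipschitz functions $f_y$ satisfy*
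$$\mathbb E\big[f_Y(X)-\mathbb E_{\mu_U}f_Y\big]\le\frac{c'(1+L)\ln(2+\epsilon\Delta)}{\epsilon},$$
*where $c'$ is an absolute constant.*

*Proof:* The entropy bound follows from $\ell_\mu(A)\le6s_A$. For the second claim, condition on $U=A$ and argue as in [24]. We apply the variational inequality $\mathbb E_\nu g\le\mathrm{KL}(\nu\|\mu_A)+\ln\mathbb E_{\mu_A}e^g$ to each posterior $\nu$, with $g=\epsilon(f_y-\mathbb E_{\mu_A}f_y)$. Averaging over $y$ bounds $\epsilon$ times the conditional expectation by $L_{\epsilon/2}(\mu_A)+\Lambda_\epsilon(\mu_A)\le2\Lambda_\epsilon(\mu_A)$. Now average over $A$ as in the proof of Theorem 2.3. ∎

## VI. Impossibility of Removing the Logarithm

The logarithm in Theorem 2.2 comes from iterating (7). We show that it is necessary, already for databases of bits. We first build a metric space in which sets grow at the rate given by (7). We then transfer it to $\{0,1\}^n$, using the cosets of a linear code.

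### A. A Space with Small Leakage

Fix an integer $k\ge3$. Let $\pi$ be the distribution on $\{0,\dots,k\}$ with tails
$$\tau_j=\pi\{j,\dots,k\}=e^{1-4^j}\qquad(0\le j\le k),$$
and put $\tau_{k+1}=0$. Let $V=\{0,\dots,k\}^N$, equipped with the metric $\|z-z'\|_\infty$ and the product distribution $\nu=\pi^N$.

**Lemma 8.** *For all $N$ and all $\lambda>0$, we have $L_\lambda(\nu)\le2\lambda$.*

*Proof:* We have $\tau_{j+1}\le\tau_j/20$, so $\pi(j)\ge\tau_j/2$. For $1\le j\le k$, it follows that $\sqrt{\tau_j}\le\tau_{j-1}/e\le\pi(j-1)$.

For $D\subseteq\{0,\dots,k\}$, let $D^*$ be the set of points within distance 1 of $D$. We claim that $\pi(D^*)\ge\sqrt{\pi(D)}$. This is clear if $D$ is empty or the whole set. If $j=\min D\ge1$, then
$$\pi(D^*)\ge\pi(j-1)\ge\sqrt{\tau_j}\ge\sqrt{\pi(D)}.$$
If $0\in D$ and $j$ is the least point outside $D$, then
$$1-\pi(D^*)\le\tau_{j+1}\le\frac{\pi(j)}2\le\frac{1-\pi(D)}2\le1-\sqrt{\pi(D)} .$$

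For $\phi\ge0$, let $\phi^*(z)$ be the maximum of $\phi$ within distance 1 of $z$. For $N=1$, Minkowski's inequality and the claim give
$$\|\phi\|_2\le\int_0^\infty\sqrt{\pi\{\phi>u\}}\,du\le\int_0^\infty\pi\{\phi^*>u\}\,du=\mathbb E\phi^* .$$
The inequality $\|\phi\|_2\le\mathbb E\phi^*$ extends to all $N$ by induction. Indeed, let $\psi$ be obtained from $\phi$ by taking the local maximum in the first coordinate only. Then
$$\|\phi\|_2\le\big\|\mathbb E_{z_1}\psi(z_1,\cdot)\big\|_2\le\mathbb E_{z_1}\|\psi(z_1,\cdot)\|_2\le\mathbb E\phi^*,$$
by the case $N=1$, Minkowski's inequality, and the induction hypothesis, in this order.

A $\lambda$-differentially private channel on $V$ has $h_y^*\le e^\lambda h_y$. Hence $\|h_y\|_2\le e^\lambda$, and Lemma 1.1 gives the assertion. ∎

### B. Transfer to the Hamming Cube

**Theorem 3.** *Let $k\ge3$ be an integer and $T=4^k$. There are $n$, $\epsilon>0$, and a prior $\mu$ on $\{0,1\}^n$ such that*

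1) *$L_{a\epsilon}(\mu)\le2aT+1$ for all $0<a\le T$, and*
2) *every set $A$ with $\mu(A)\ge e^{-kT}$ has $\Lambda_\epsilon(\mu_A)\ge(k-2)T$.*

*In particular, $K_\epsilon^\Lambda(\mu)\ge T(\log_4T-2)$.*

*Proof:* The mean of $\pi$ is at most $1/19$. By Pinsker's inequality, we can choose $N$ so large that every distribution $\pi'$ with $\mathrm{KL}(\pi'\|\pi)\le kT/N$ has mean at most 1 and satisfies $\pi'(k)\ge\pi(k)/2$.

Consider the connected graph on $V$ whose edges join the points at distance 1, and let $b$ be its number of edges. Identify $\{0,1\}^b$ with the sets of edges. Let $\partial:\{0,1\}^b\to\mathbb F_2^V$ map a set of edges to its vector of degree parities. Fix $o\in V$ and define
$$\Phi_z=\partial^{-1}(\mathbf e_z+\mathbf e_o)\qquad(z\in V),$$
where $\mathbf e_z$ is the unit vector at $z$. These sets are nonempty and disjoint, and they have two properties.

- If $z$ and $z'$ are adjacent, then flipping the bit of the edge $zz'$ is a bijection from $\Phi_z$ to $\Phi_{z'}$.
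- For $z\ne z'$, the Hamming distance between $\Phi_z$ and $\Phi_{z'}$ is at least $\|z-z'\|_\infty$. This holds because a set of edges whose only odd vertices are $z$ and $z'$ contains a path between them.

Let $m=T^4b^2$, $n=mb$, and $\epsilon=T/m$. To sample $X\sim\mu$, draw $Z\sim\nu$ and then draw $m$ independent uniform blocks from $\Phi_Z$. Note that $Z$ is a function of $X$.

For Assertion 1), consider an $a\epsilon$-differentially private channel. By the first property, the inputs for adjacent values of $Z$ can be coupled so that they differ in $m$ bits. The induced channel from $Z$ to $Y$ is thus $aT$-differentially private, and Lemma 8 gives $I(Z;Y)\le2aT$. Lemma 3.3 and (3) give
$$I(X;Y|Z)\le\frac{(2a\epsilon)^2mb^2}{8}=\frac{a^2}{2T^2}\le1 .$$
The assertion follows from the chain rule.

For Assertion 2), let $\alpha$ be the distribution of $Z$ given $X\in A$. Then $\alpha\le e^{kT}\nu$, so $\mathrm{KL}(\alpha\|\nu)\le kT$. Since $\nu$ is a product, some marginal $\alpha_i$ satisfies $\mathrm{KL}(\alpha_i\|\pi)\le kT/N$.

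By the second property, $f=mZ_i$ is 1-Lipschitz on the support of $\mu$. It extends to a 1-Lipschitz function on the cube by $x\mapsto\min_{x'}(f(x')+d(x,x'))$, where $x'$ ranges over the support. As $\epsilon f=TZ_i$ and $\pi(k)=e^{1-T}$, the choice of $N$ gives
$$\Lambda_\epsilon(\mu_A)\ge\ln\frac{\pi(k)}2+(k-1)T\ge(k-2)T .$$

Finally, every set of probability less than $e^{-kT}$ has $\ell_\mu(A)>kT$. Hence $\ell_\mu(A)+\Lambda_\epsilon(\mu_A)\ge(k-2)T$ for every part of every partition. ∎

For these priors, any partition as in Theorem 2.2 has a part with $s_A=O(T)$. For large $k$, Theorem 3.2 applies to this part. The bound $O(s_A\ln s_A)$ therefore cannot be replaced by $o(s_A\ln s_A)$, whatever the other constants are.

## VII. Related Work

Worst-case bounds on the min-entropy leakage of differential privacy are due to Barthe and Köpf [4] and Alvim et al. [1]. The idea of bounding leakage by a cover comes from [4]. We measure leakage by the information density under a fixed prior, so our results complement their worst-case bounds and do not sharpen them.

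McGregor et al. [20] proved the bounds $O(\epsilon n)$ for arbitrary priors and $O(\epsilon^2n)$ for independent bits. Dwork et al. [11] obtained the analogous bounds for max-information. Bun and Steinke [7] and Rogers et al. [23] extended the bounds for independent data to relaxations of differential privacy. In the other direction, De [10] and Rogers et al. [23] used codes to construct mechanisms with large leakage, and Calmon and Fawaz [8] gave another family of such examples. These works treat all priors at once, independent data, or particular constructions. We are not aware of an earlier geometric description that gives matching upper and lower bounds for every prior.

Research on correlated data has largely studied inferences about a single record [13], [16], [25]. Kontorovich et al. [17] give a sufficient condition on the dependencies under which differential privacy implies generalization. Corollary 3 applies to every prior, but it compares a query with a conditional mean. Boedihardjo et al. [6] relate the accuracy of metrically private mechanisms to packing numbers, and the recent paper [26] relates private learning to neighborhood growth and random partitions. Both address utility, whereas we address leakage under a given prior.

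The closest precedent for Theorem 2 is Austin's decomposition theorem [2]. It splits a measure on a product space into pieces, most of which are concentrated, and it controls their number by the total correlation. Theorem 2 holds in any finite metric space. Its controlling quantity is the leakage, for which (4) provides a converse. Because of the logarithmic loss, we do not claim that it subsumes Austin's theorem.

Several of our techniques have earlier sources. Lemma 4 uses the exponential mechanism [21]. Lemma 5 combines Shannon's random coding with the kind of separation used in random metric fragmentation [22]. The removal process in Lemma 6 is modeled on expander decompositions [14], and the power weights in Lemma 7 are familiar from metric Ramsey theory [3]. The tensorization in Lemma 8 belongs to the study of uniform enlargement [5]. Quotients of the cube by linear codes were used as a source of metrics by Khot and Naor [15].

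## VIII. Conclusion

We determined, up to constants, how much pure differential privacy can leak under an arbitrary prior on a finite metric space. Large leakage is always witnessed by a packing with codes, and small leakage by a cover with expanding sets. Covers with concentrated sets lose a logarithmic factor, and some such loss is necessary.

Three questions remain open. The first is to find the best constants by which $\epsilon$ must be rescaled. The second is to characterize the leakage about a designated function of the database. The third is to treat approximate differential privacy, for which the separation argument in Lemma 5 does not apply.
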